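\documentclass[11pt]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\HH}{\mathcal{H}_{2H}}
\newcommand{\BB}{\overline{\mathcal{B}}_H}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theo}{Theorem}[section]
\newtheorem{sat}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theo]{Remark}

\begin{document}

\title[Sojourns of fBm queues at all time lags]
{Sojourns of fractional Brownian motion queues: exact transient asymptotics at all time lags}
\author{Claude}
\date{Autonomous unpublished manuscript}
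\maketitle

\noindent{\bf Abstract:}
Let $Q$ be the stationary workload of a fluid queue whose input is a fractional Brownian motion with Hurst index $H\in(0,1)$. We take two time windows with lengths of order $v(u)\asymp u^{2-1/H}$. We find the exact asymptotics of the probability that $Q$ spends a given fraction of the second window above a level $\omega(u)\sim qu$, $q>0$, given that it spends a given fraction of the first above $u$. D\c ebicki, Hashorva and Liu treated windows at a lag of order $v(u)$, and for $q>1$ they obtained an upper and a lower bound. We show that the upper bound is exact, and we remove the restriction on the lag. For every lag much larger than $v(u)$ the answer is a sum of two explicit Laplace integrals. We evaluate them in closed form, except in boundary cases and on a null set of parameters. For $H\ne1/2$ and lags much larger than $u$, the two sojourn events are asymptotically independent if and only if the lag is much larger than $u^2$.

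\section{Introduction}

Fractional Brownian motion (fBm) has served as a standard model of network traffic since \cite{Nor94}; the book \cite{Man07} surveys the resulting queueing theory. Let $B_H(t)$, $t\in\R$, be a standard fBm with Hurst index $H\in(0,1)$. A buffer with input $B_H$ and service rate $c>0$ has the stationary workload
\begin{equation}\label{queue}
Q(t)=\sup_{s\le t}\bigl(B_H(t)-B_H(s)-c(t-s)\bigr),\qquad t\in\R .
\end{equation}
A single high excursion of $Q$ is well understood. The exact tail of $Q(0)$ is given in \cite{HP99}. Suprema and infima over an interval are studied in \cite{Pit01,DeK14,DKKM}, sojourn times in \cite{DHLM23}, and the local shape of the excursion in \cite{AG09}. The process stays near a high level $u$ for a time of order $v(u)$, where
\begin{equation}\label{scales}
t^*=\frac{H}{c(1-H)},\quad A=\frac{(t^*)^{-H}}{1-H},\quad n=\frac{A^2u^{2-2H}}{2},\quad N=n^{\frac1{2H}},\quad v(u)=\frac{t^*u}{N}.
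\end{equation}

This paper concerns the dependence between two periods of congestion. For $x,y\ge0$ and a second level $\omega=\omega(u)$ let
\[
E_1=\Bigl\{\frac1{v(u)}\int_0^{T_1(u)}\I(Q(t)>u)\,dt>x\Bigr\},\qquad
E_2=\Bigl\{\frac1{v(u)}\int_{T_2(u)}^{T_3(u)}\I(Q(t)>\omega)\,dt>y\Bigr\}.
\]
We study
\begin{equation}\label{main}
\PP(u)=\pk{E_2\mid E_1},\qquad u\to\infty,
\end{equation}
and we call $T_2(u)$ the lag. For $x=y=0$ the events say that the suprema over the windows exceed the two levels.

D\c ebicki, Hashorva and Liu \cite{DHL} analysed \eqref{main} when $T_1,T_2,T_3$ are all of order $v(u)$. Their Theorem 3.1 gives the limit of $\PP(u)$ when $\omega-u$ is a multiple of $u^{2H-1}$. For $\omega=qu$, their Theorem 3.3 gives the limit $1$ if $q<1$, and asymptotic upper and lower bounds with different constants if $q>1$.

For lags proportional to $u$, D\c ebicki, Es-Saghouani and Mandjes \cite{DEM09} found the logarithmic asymptotics of $\pk{Q(0)>pu,\,Q(Tu)>qu}$. They identified three scenarios: one event essentially implies the other, both are binding within one busy period, or they occur in different busy periods. For L\'evy input the same authors obtained exact results and conditions for decoupling \cite{DEM10}. For $H\neq1/2$ we know of no earlier exact asymptotics of \eqref{main} at lags much larger than $v(u)$.

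We keep windows with lengths of order $v(u)$ and levels with $\omega/u\to q\in(0,\infty)$, and allow any lag. The results are as follows.
\begin{enumerate}[(i)]
\item For lags of order $v(u)$, the upper bound of \cite[Thm 3.3]{DHL} is the exact asymptotics (Proposition \ref{prop.short}).
\item One formula gives the exact asymptotics of $\PP(u)$ for all $H$, all $q$ and all lags with $T_2/v\to\infty$ (Theorem \ref{TH1}). This is the main result.
\item The formula is evaluated for lags $o(u)$, of order $u$, and much larger than $u$ (Theorems \ref{TH2}--\ref{TH4}). These closed forms omit the boundaries between regimes and, for lags of order $u$, a null set of parameters. For $H\neq1/2$ they show that the two events decouple on the time scale $u^2$, whatever the value of $H$.
\end{enumerate}

We use no double sums. Instead we split the probability according to the times at which the relevant busy periods begin. Pickands' constant then arises from the representation and the change of measure of Dieker and Yakir \cite{DY14}. The distinction between one and two busy periods, and the associated variational problem, come from \cite{DEM09}. Conditioning at the solution of a quadratic programme is standard for vector-valued Gaussian extremes; see \cite{DJR20} and the survey \cite{DHR}. Two additional difficulties occur here. The covariance matrix degenerates for lags $o(u)$, and for $H>1/2$ the conditioned workload may cross the windows with a slope that diverges on the local scale.

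{\it Structure of the paper}: Section \ref{s.pre} settles lags of order $v(u)$. Section \ref{s.main} states the results for longer lags. Section \ref{s.proofs} contains the proofs, which rely on a Gaussian lemma proved in the Appendix.

\section{Preliminary results}\label{s.pre}

The following assumption is in force throughout.

\medskip\noindent
{\bf (T)} $T_2(u)\ge0$ and, as $u\to\infty$,
\[
\frac{T_1(u)}{v(u)}\to\ell_1\in(x,\infty),\qquad \frac{T_3(u)-T_2(u)}{v(u)}\to\ell_2\in(y,\infty),\qquad \frac{\omega(u)}u\to q\in(0,\infty).
\]

Let $W_H(t)=\sqrt2B_H(t)-|t|^{2H}$. By \cite[Thm 1]{DY14}, Pickands' constant equals
\begin{equation}\label{DY}
\HH=\E{\frac{\sup_{t\in\R}e^{W_H(t)}}{\int_\R e^{W_H(t)}dt}}\in(0,\infty).
\end{equation}
As in \cite{DHL}, define the Berman constants
\[
\BB^x(\ell)=\int_\R e^w\,\pk{\int_0^\ell\I(W_H(t)>w)\,dt>x}dw .
\]
Put $\tilde q=q^{(1-2H)/H}$, $\mathcal B_1=\BB^x(\ell_1)$, $\mathcal B_2=\BB^{\tilde qy}(\tilde q\ell_2)$ and
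\[
\psi(u)=\frac{\HH}{2\sqrt{H(1-H)}}\,\frac Nn\,e^{-n},
\]
where $n$ and $N$ are the functions of $u$ in \eqref{scales}. Then $\pk{Q(0)>u}\sim\psi(u)$ by \cite{HP99}. By \cite[Prop 4.2]{DHL}, or by \eqref{onewindow} below,
\begin{equation}\label{marg}
\pk{E_1}\sim\mathcal B_1\psi(u),\qquad \pk{E_2}\sim\mathcal B_2\psi(\omega).
\end{equation}
Hence $\pk{E_2}/\pk{E_1}\sim\mathcal R(u)$, where
\[
\mathcal R(u)=\tilde q^{\,1-H}\,\frac{\mathcal B_2}{\mathcal B_1}\exp\Bigl(-\frac{A^2}2\bigl(\omega^{2-2H}-u^{2-2H}\bigr)\Bigr).
\]

\begin{sat}\label{prop.short}
Suppose that {\bf (T)} holds and $T_2(u)=O(v(u))$.
\begin{enumerate}[(i)]
\item If $u^{1-2H}(\omega-u)\to-\infty$, then $\PP(u)\to1$.
\item If $u^{1-2H}(\omega-u)\to+\infty$, then $\PP(u)\sim\mathcal R(u)$.
\end{enumerate}
\end{sat}

For $\omega=qu$ with $q>1$, $\mathcal R(u)$ is the upper bound in \cite[Thm 3.3(ii)]{DHL}. Finite limits of $u^{1-2H}(\omega-u)$ correspond to \cite[Thm 3.1]{DHL}.

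\section{Main results}\label{s.main}

From now on $T_2(u)/v(u)\to\infty$. We measure the lag between the points $T_1-xv$ and $T_2+yv$, and set
\begin{equation}\label{tau}
\tau=\frac{T_2(u)-T_1(u)+(x+y)v(u)}{t^*u},\qquad q_1=1,\qquad q_2=\frac{\omega(u)}u,\qquad\gamma=2H-1 .
\end{equation}
Inequalities between vectors are componentwise. For $z=(s,r)\in(0,\infty)^2$ let
\[
b(z)=2\begin{pmatrix}(1-H)q_1+Hs\\(1-H)q_2+Hr\end{pmatrix},\qquad
\Sigma(z)=\begin{pmatrix}2s^{2H}&\Sigma_{12}\\ \Sigma_{12}&2r^{2H}\end{pmatrix},
\]
where $\Sigma_{12}=(\tau+s)^{2H}+|\tau-r|^{2H}-\tau^{2H}-|\tau+s-r|^{2H}$. This is the covariance matrix of the increments of $\sqrt2B_H$ over $[-s,0]$ and $[\tau-r,\tau]$, so it is nonsingular. Define
\[
J(z)=\max_{\lambda\in[0,\infty)^2}\Phi(\lambda,z),\qquad \Phi(\lambda,z)=\lambda\cdot b(z)-\tfrac12\lambda^\top\Sigma(z)\lambda,\qquad I=\inf_zJ(z).
\]
Let $\lambda=(\lambda_1,\lambda_2)=\lambda(z)$ be the unique maximiser. Let $p_n(z)$ be the probability that a centred normal vector with covariance $\Sigma(z)$ exceeds $\sqrt n\,b(z)$. All these quantities depend on $u$ through $\tau$ and $q_2$.

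The variables $s$ and $r$ are the ages of the busy periods containing the two windows, in units of $t^*u$. One common busy period and two separate ones correspond to
\[
D_1=\{(s,s+\tau):s>0\}\quad\text{and}\quad D_2=\{(s,r):s>0,\ 0<r<\tau\}.
\]
We write $dz=ds$ on $D_1$ and $dz=ds\,dr$ on $D_2$. Set
\[
\kappa(z)=\begin{cases}2H\bigl(s^\gamma+\tau^\gamma-(s+\tau)^\gamma\bigr),&z\in D_1,\\
2H\bigl(\tau^\gamma+(\tau+s-r)^\gamma-(\tau+s)^\gamma-(\tau-r)^\gamma\bigr),&z\in D_2.\end{cases}
\]
We also need Berman constants with a slope. For $\lambda>0$ and $\mu\ge0$ let
\[
\mathcal G^{x,\ell}(\lambda,\mu)=\int_\R\lambda e^{\lambda w}\,\pk{\int_{x-\ell}^x\I\bigl(\sqrt2B_H(t)-\lambda|t|^{2H}+\mu t>w\bigr)dt>x}dw,
\]
and let $\mathcal G^{x,\ell}(\lambda,\mu)=1$ if $\lambda=0$ or $\mu=\infty$. Finally, with $\kappa^+=\max(\kappa,0)$, put
\[
\Gamma(z)=\mathcal G^{x,\ell_1}(\lambda_1,\mu_1)\,\mathcal G^{y,\ell_2}(\lambda_2,\mu_2),\qquad \mu_1=\lambda_2\kappa^+N^\gamma,\quad\mu_2=\lambda_1\kappa^+N^\gamma .
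\]

\begin{theo}\label{TH1}
Let $H\in(0,1)$. If {\bf (T)} holds and $T_2(u)/v(u)\to\infty$, then
\[
\pk{E_1\cap E_2}\sim\Pi_1+\Pi_2,\qquad\text{and so}\qquad\PP(u)\sim\frac{\Pi_1+\Pi_2}{\mathcal B_1\psi(u)},
\]
where
\[
\Pi_1=\HH N\int_{D_1}(\lambda_1+\lambda_2)^{1/H}\,\Gamma(z)\,p_n(z)\,dz,\qquad
\Pi_2=\HH^2N^2\int_{D_2}(\lambda_1\lambda_2)^{1/H}\,\Gamma(z)\,p_n(z)\,dz .
\]
\end{theo}

We next evaluate these integrals. By Lemma \ref{l.uni} below, $J$ restricted to $D_1$ has a unique minimiser, which we denote by $z_0=z_0(u)$.

\medskip
{\it Lags between $v(u)$ and $u$.} Here the answer depends on the size of $q_2-1$ relative to $\tau^{2H}$.

\begin{theo}\label{TH2}
Suppose that {\bf (T)} holds, $T_2/v\to\infty$, $T_2/u\to0$ and
$2(1-H)(q_2-1)\tau^{-2H}\to\vartheta\in[-\infty,\infty]$.
\begin{enumerate}[(i)]
\item If $\vartheta<-1$, then $\PP(u)\to1$.
\item If $\vartheta>1$, then $\PP(u)\sim\mathcal R(u)$.
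\item If $|\vartheta|<1$, then $n(J(z_0)-1)\sim\frac14(1+\vartheta)^2(T_2/v)^{2H}$ and
\[
\PP(u)\sim\frac{2\,\Gamma(z_0)}{\sqrt\pi\,(1-\vartheta^2)\,\mathcal B_1}\Bigl(\frac{v(u)}{T_2(u)}\Bigr)^{H}e^{-n(J(z_0)-1)} .
\]
\end{enumerate}
\end{theo}

{\it Lags of order $u$.} The regimes are now separated by the familiar most likely path to a high level (see \cite{Man07}). In our units it is the positive part of
\[
\phi(t)=\frac{(1+t)^{2H}-|t|^{2H}+1-2H(1+t)}{2(1-H)}\quad(t\ge-1),\qquad\phi(t)=0\quad(t<-1).
\]
Call $(\tau_0,q)$ {\it regular} if, for $(\tau,q_2)=(\tau_0,q)$, the Hessian $\nabla^2J$ is nonsingular at every point of $D_2$ where $J=I$. There are then finitely many such points, say $m\ge0$. For $(\tau,q_2)$ near $(\tau_0,q)$ they continue to local minimisers $z_1,\dots,z_m$ of $J$. Write $J_1(s)=J(s,s+\tau)$ and
\[
K_1(z)=\frac{(\lambda_1+\lambda_2)^{1/H}\,\Gamma(z)}{\lambda_1\lambda_2\,\mathcal B_1}\sqrt{\frac{2H(1-H)}{\pi J_1''(s)\det\Sigma}},\qquad
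K_2(z)=\frac{2\HH(\lambda_1\lambda_2)^{1/H}\,\Gamma(z)}{\lambda_1\lambda_2\,\mathcal B_1}\sqrt{\frac{H(1-H)}{\det\nabla^2J\,\det\Sigma}} .
\]

\begin{theo}\label{TH3}
Suppose that {\bf (T)} holds and $\tau\to\tau_0\in(0,\infty)$.
\begin{enumerate}[(i)]
\item If $q<\phi(\tau_0)$, then $\PP(u)\to1$.
\item If $q\phi(-\tau_0/q)>1$, then $\PP(u)\sim\mathcal R(u)$.
\item If $q>\phi(\tau_0)$, $q\phi(-\tau_0/q)<1$ and $(\tau_0,q)$ is regular, then
\[
\PP(u)\sim\frac{K_1(z_0)}{\sqrt n}\,e^{-n(J(z_0)-1)}+\frac Nn\sum_{j=1}^mK_2(z_j)\,e^{-n(J(z_j)-1)} .
\]
\end{enumerate}
For each $H$, Lebesgue almost every pair $(\tau_0,q)$ is regular.
\end{theo}

{\it Lags much larger than $u$.} The windows now lie in different busy periods, but they need not be asymptotically independent.

\begin{theo}\label{TH4}
Suppose that {\bf (T)} holds and $T_2(u)/u\to\infty$. Then
\[
\PP(u)\sim\frac{\Gamma(1,q)}{\mathcal B_1\mathcal B_2}\,e^{\Theta(u)}\,\pk{E_2},
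\]
where
\[
\Theta(u)=n\bigl(1+q_2^{2-2H}-I\bigr)=(1+o(1))\,H(2H-1)A^2\Bigl(\frac{qt^*u^2}{T_2(u)}\Bigr)^{2-2H}.
\]
If $T_2(u)/u^2\to T\in(0,\infty]$, then
\[
\PP(u)/\pk{E_2}\to\exp\bigl(H(2H-1)A^2(qt^*/T)^{2-2H}\bigr).
\]
If $T_2(u)/u^2\to0$, this ratio tends to $\infty$ for $H>1/2$ and to $0$ for $H<1/2$. In particular, for $H\ne1/2$ we have $\PP(u)\sim\pk{E_2}$ if and only if $T_2(u)/u^2\to\infty$.
\end{theo}

\begin{remark}
\begin{enumerate}[(i)]
\item In parts (iii) of Theorems \ref{TH2} and \ref{TH3} the factor $\Gamma$ converges, by Lemma \ref{l.const}. For $H<1/2$ the slopes $\mu_i$ tend to $0$, and the limit is a product of two ordinary Berman constants. For $H=1/2$ we have $\kappa N^\gamma=1$ on $D_1$ and $\kappa=0$ on $D_2$. For $H>1/2$ the slopes diverge and $\Gamma\to1$. The numbers $x,y$ then affect $\pk{E_1\cap E_2}$ only through $\tau$, which explains the choice \eqref{tau}.
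\item We do not know whether every pair $(\tau_0,q)$ is regular. Theorem \ref{TH1} needs no regularity, and it also covers the boundary cases omitted from Theorems \ref{TH2} and \ref{TH3}.
\item The theorems of \cite{DHL} are stated for $\sup_{s\ge t}(B_H(s)-B_H(t)-c(s-t))$, which as a process has the law of $Q(-t)$. Reversing time interchanges the windows. Proposition \ref{prop.short} says that the event with the higher level essentially implies the other, so it is unaffected. The formula for $\pk{E_1\cap E_2}$ is proved below with first level $q_1u$, for any $q_1=q_1(u)$ with a limit in $(0,\infty)$. It therefore covers both directions of time.
\end{enumerate}
\end{remark}

\section{Proofs}\label{s.proofs}

We write $Y=\sqrt2B_H$. The letter $C$ denotes positive constants that do not depend on $u$ or $z$, and $u$ is always large.

\subsection{Proof of Theorem \ref{TH1}}
We need three lemmas. The first concerns the constants. For continuous $f$, $0\le x<\ell$ and $\mu\ge0$ let
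\[
F^{x,\ell}_\mu(f)=\sup\Bigl\{w:\int_{x-\ell}^x\I(f(t)+\mu t>w)\,dt>x\Bigr\},\qquad F^{x,\ell}_\infty(f)=f(0).
\]
The integral exceeds $x$ exactly when $F^{x,\ell}_\mu(f)>w$. The functional is monotone and commutes with the addition of constants, so it is $1$-Lipschitz in the supremum norm. Because of the position of the interval, $F_\mu^{x,\ell}(0)=0$. Hence
\begin{equation}\label{Fb}
\inf_{[x-\ell,x]}f\le F^{x,\ell}_\mu(f)\le\sup_{[x-\ell,x]}f\qquad\text{for all }\mu\in[0,\infty].
\end{equation}
Moreover, $F^{x,\ell}_\mu(f)$ is jointly continuous in $f$, $\ell$ and $\mu\in[0,\infty]$. For finite $\mu$ it is a quantile of a distribution whose support is an interval, or the maximum if $x=0$. For large $\mu$, the set $\{t\in[x-\ell,x]:f(t)+\mu t>w\}$ lies in $(0,x]$ if $w>f(0)$, and it contains $[0,x]$ and a left neighbourhood of $0$ if $w<f(0)$. This gives continuity at $\mu=\infty$.

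\begin{lem}\label{l.const}
Let $Y_\lambda(t)=Y(t)-\lambda|t|^{2H}$.
\begin{enumerate}[(i)]
\item The function $\mathcal G^{x,\ell}(\lambda,\mu)=\mathbb E\exp(\lambda F_\mu^{x,\ell}(Y_\lambda))$ is positive and continuous on $[0,\infty)\times[0,\infty]$, and it is at most $C(1+\lambda^{1/H})$. For $\lambda>0$, $\mathcal G^{x,\ell}(\lambda,0)=\BB^{\lambda^{1/H}x}(\lambda^{1/H}\ell)$.
\item For $\lambda>0$ the process $Y_\lambda$ has an a.s.\ unique maximiser $\chi$ on $\R$, and for Borel sets $K$
\[
\E{e^{\lambda Y_\lambda(\chi)}\I(\chi\in K)}=\HH\lambda^{1/H}\,\mathrm{Leb}(K).
\]
In particular, $\chi$ has no atoms.
\end{enumerate}
\end{lem}

\begin{proof}
The process $\lambda Y_\lambda$ has the law of $W_H(\lambda^{1/H}\cdot)$. We use the following identity from \cite{DY14}. If $G\ge0$ is measurable and invariant under the addition of constants, then
\begin{equation}\label{shift}
\E{e^{W_H(t)}G(W_H)}=\E{G(W_H(\cdot-t))},\qquad t\in\R .
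\end{equation}
Positivity and continuity in (i) follow from \eqref{Fb} and dominated convergence. By \eqref{shift}, $\mathbb E\sup_{[t,t+1]}e^{W_H}$ does not depend on $t$. Together with \eqref{Fb} this gives the upper bound. For $\mu=0$, \eqref{shift} lets us translate the interval so that it starts at $0$, which gives the last claim of (i).

Uniqueness in (ii) follows from \cite[Lem 2.6]{KP90}: a continuous Gaussian process on $\R$ with nondegenerate increments a.s.\ attains its supremum at no more than one point. By scaling we may take $\lambda=1$. Insert the factor $1=\int e^{W_H(t)}dt/\int e^{W_H}$ and apply \eqref{shift} for each $t$. The expectation becomes
\[
\int_\R\E{\frac{\sup e^{W_H}}{\int e^{W_H}}\,\I(\chi+t\in K)}dt ,
\]
which equals $\HH\,\mathrm{Leb}(K)$ by \eqref{DY}.
\end{proof}

We turn to the variational problem. Put $t_1=0$, $t_2=\tau$, $a_1=-s$, $a_2=\tau-r$ and $\Delta_i=Y(t_i)-Y(a_i)$. The optimality conditions for $\lambda=\lambda(z)$ are
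\begin{equation}\label{KKT}
\beta:=\Sigma\lambda-b\ge0,\qquad\lambda\cdot\beta=0,\qquad\text{whence}\quad\lambda\cdot b=\lambda^\top\Sigma\lambda=2J .
\end{equation}
By convex duality, $V_z=\lambda_1\Delta_1+\lambda_2\Delta_2$ is the unique random variable $V$ that minimises $\frac12\mathbb EV^2$ subject to $\E{V\Delta_i}\ge b_i$, $i=1,2$. The minimum is $J(z)$. Both $J$ and $\lambda$ are continuous in $(z,\tau,q_1,q_2)$. The most likely path of the net input is
\[
g(t)=\E{V_zY(t)}-2Ht=\sum_{i=1}^2\lambda_i\bigl(|t-a_i|^{2H}-|t-t_i|^{2H}\bigr)-2Ht+\text{const},
\]
and it satisfies
\begin{equation}\label{gi}
g(t_i)-g(a_i)=2(1-H)q_i+\beta_i>0 .
\end{equation}
Setting one coordinate of $\lambda$ to zero gives
\begin{equation}\label{ji}
J(z)\ge\max(j_1(s),j_2(r)),\qquad j_i(d)=\bigl((1-H)q_i+Hd\bigr)^2d^{-2H}.
\end{equation}
The function $j_i$ tends to infinity at $0$ and at $\infty$. Its only critical point is $q_i$, where $j_i=q_i^{2-2H}$ and $j_i''=2H(1-H)q_i^{-2H}$. For $s=r=1$ the correlation of $\Delta_1$ and $\Delta_2$ stays away from $-1$ uniformly in $\tau$. A bounded multiple of $\Delta_1+\Delta_2$ is then feasible, so $1/C\le I\le C$.

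Near $a_i$ the function $g$ is the sum of $\Lambda_i|t-a_i|^{2H}$ and a smooth function, whose derivative at $a_i$ we call $\nu_i$. On $D_1$,
\[
\Lambda_1=\Lambda_2=\Lambda:=\lambda_1+\lambda_2,\qquad\nu_1=\nu_2=2H(\lambda_1s^\gamma+\lambda_2r^\gamma-1).
\]
On $D_2$ we have $\Lambda_i=\lambda_i$ and
\begin{equation}\label{M}
\nu_i=2H\bigl((M\lambda)_i-1\bigr),\qquad
M=\begin{pmatrix}s^\gamma&(\tau+s)^\gamma-(\tau+s-r)^\gamma\\(\tau+s-r)^\gamma-(\tau-r)^\gamma&r^\gamma\end{pmatrix}.
\end{equation}
Since the maximiser $\lambda$ is unique, $J$ is continuously differentiable along $D_1$ and on $D_2$. Its derivative is that of $\Phi$ with $\lambda$ frozen. This gives
\begin{equation}\label{grad}
J_1'(s)=-\Lambda\nu_1\ \text{ on }D_1,\qquad\nabla J=-(\lambda_1\nu_1,\lambda_2\nu_2)\ \text{ on }D_2 .
\end{equation}
Near $t_i$ the function $g$ is the sum of $-\lambda_i|t-t_i|^{2H}$ and a smooth function. Direct differentiation shows that the derivative of the latter is
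\begin{equation}\label{slopes}
\nu_1+\lambda_2\kappa\ \text{ at }t_1,\qquad\nu_2-\lambda_1\kappa\ \text{ at }t_2 .
\end{equation}
For $d>0$ let
\[
g_d(t)=d^{-\gamma}\bigl(|t|^{2H}-|t-d|^{2H}+d^{2H}\bigr)-2Ht .
\]
Since $\gamma<1$, the map $t\mapsto t^\gamma$ is strictly subadditive. Hence $g_d$ strictly increases on $[0,d]$ and strictly decreases on $(-\infty,0]$ and on $[d,\infty)$.

\begin{lem}\label{l.fix}
Fix $\tau,q_1,q_2>0$. The infimum $I$ is attained on $D_1\cup D_2$. Let $J(z)=I$, where $z\in D_1$ or $r\le\tau$. Then $a_i$ is the only minimiser of $g$ on $(-\infty,t_i]$ for $i=1,2$. If $r\le\tau$, then in fact $r<\tau$ and $\lambda_1,\lambda_2>0$.
\end{lem}

\begin{proof}
By \eqref{ji} a minimiser $z$ exists. Replace each $a_i$ by the last minimiser of $g$ on $(-\infty,t_i]$. The new point lies in $D_1\cup D_2$, and $V_z$ is feasible for it by \eqref{gi}. This proves the first claim.

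Let $J(z)=I$ and $\lambda_i>0$. Suppose that $g(a_i')\le g(a_i)$ for some $a_i'\neq a_i$ with $a_i'<t_i$. Let $z'$ be obtained by replacing $a_i$ with $a_i'$. Then $V_z$ is feasible for $z'$ and $J(z')\ge I$, so $V_z=V_{z'}$. A combination of values of $Y$ at distinct points, with coefficients summing to zero, vanishes only if all coefficients do. We may therefore compare coefficients. The coefficient of $Y(\tau)$ gives $\lambda_2'=\lambda_2$.

If $i=1$, we are left with $\lambda_1(Y(0)-Y(a_1))=\lambda_1'(Y(0)-Y(a_1'))$, which is impossible. If $i=2$, we are left with
\[
(\lambda_1-\lambda_1')(Y(0)-Y(a_1))=\lambda_2(Y(a_2)-Y(a_2')),
\]
so $\{a_2,a_2'\}=\{0,a_1\}$. But $\beta_2=\beta_2'=0$ gives $g(a_2)=g(a_2')$, whereas $g(0)>g(a_1)$. Thus $a_i$ is the only minimiser whenever $\lambda_i>0$. In particular, $\lambda_2>0$ implies $a_2\ne0$.

It remains to treat the case $\lambda_j=0$, $\lambda_i>0$, where $\{i,j\}=\{1,2\}$. Differentiate $J$ with respect to $d=t_i-a_i$, along $D_1$ if $z\in D_1$. This is legitimate also when $r=\tau$, because then $i=1$ and $\Sigma$ is smooth in $s$. We get $\lambda_id^\gamma=1$, so $g(a_i+\cdot)-g(a_i)=g_d$. If $r\le\tau$, then $g$ decreases on $[a_j,t_j]$, contrary to \eqref{gi}. If $z\in D_1$, the shape of $g_d$ and the inequality $g(\tau)>g(a_2)$ show that $a_1=a_2$ is the only minimiser on $(-\infty,\tau]$.
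\end{proof}

The next lemma makes these facts uniform in the lag. Let $\widetilde D_1=D_1$ and $\widetilde D_2=\{s>0,\ 0<r<\tau+1/N\}$, and define
\[
\mathcal C_k=\{z\in\widetilde D_k:\ n(J(z)-I)\le\ln^2N\},\qquad\rho=\min(H,1-H).
\]

\begin{lem}\label{l.unif}
There is $\delta>0$ such that the following holds for all large $u$, $k=1,2$ and $z\in\widetilde D_k$ with $J(z)\le I+\delta$.
\begin{enumerate}[(i)]
\item The numbers $s,r,\Lambda_1,\Lambda_2$ lie in $[\delta,1/\delta]$, and $\tau-r\ge\delta$ if $k=2$. For $e\in\R^2$,
\begin{equation}\label{norm}
e^\top\Sigma^{-1}e\le C\bigl(e_1^2+\tau^{-2H}(e_2-e_1)^2\bigr)\ \ (k=1),\qquad e^\top\Sigma^{-1}e\le C|e|^2\ \ (k=2).
\end{equation}
\item $|\nu_i|\le C\sqrt{J(z)-I}$. If $J(z)=I$, then $J(z')\le I+C|z'-z|^2$ for $z'\in D_k$ with $|z'-z|\le\delta/2$.
\item If $z\in\mathcal C_k$, $|t|\ge1$ and $t\le N(t_i-a_i)$, then $n\bigl(g(a_i+t/N)-g(a_i)\bigr)\ge|t|^{H+\rho}/C$.
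\end{enumerate}
\end{lem}

\begin{proof}
(i) The bounds on $s$, $r$ and $\lambda_1+\lambda_2$ follow from \eqref{ji} and \eqref{KKT}. For $k=2$, take any sequence $u\to\infty$ and points $z\in\widetilde D_2$ with $J(z)-I\to0$. Since $\tau\ge r-1/N$, we may assume that $z$ converges and $\tau\to\tau_0\in(0,\infty]$. If $\tau_0<\infty$, the limit of $z$ minimises $J$ for the limiting parameters, and Lemma \ref{l.fix} applies. If $\tau_0=\infty$, then $\Sigma_{12}\to0$ and $\lambda_i-b_i/\Sigma_{ii}\to0$. In both cases $\liminf\min(\lambda_1,\lambda_2,\tau-r)>0$. This yields $\delta$.

For $k=1$, the correlation of $\Delta_1$ and $\Delta_2-\Delta_1$ is a continuous function of the bounded ratio $\tau/s$. It never equals $\pm1$ and tends to $0$ with $\tau/s$. For $k=2$, the correlation of $\Delta_1$ and $\Delta_2$ never equals $\pm1$ and tends to $0$ as $\tau\to\infty$. Compactness gives \eqref{norm}, also at the points $z'$ considered in (ii).

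(ii) We use a standard perturbation bound; compare \cite[Lem 3.1]{DHR}. Freeze $\lambda=\lambda(z)$ and $\beta=\beta(z)$, and let $e=b(z')-\Sigma(z')\lambda+\beta$. For $\lambda'\ge0$,
\[
\Phi(\lambda',z')=\Phi(\lambda,z')+(e-\beta)\cdot(\lambda'-\lambda)-\tfrac12(\lambda'-\lambda)^\top\Sigma(z')(\lambda'-\lambda),
\]
and $\beta\cdot(\lambda'-\lambda)\ge0$. Hence $J(z')\le\Phi(\lambda,z')+\frac12e^\top\Sigma(z')^{-1}e$. By (i), the first two derivatives of $\Sigma$ and $b$ along $D_k$ are bounded, so $|e|\le C|z'-z|$. On $D_1$ we also have
\begin{equation}\label{diff}
(\Sigma\lambda-b)_2-(\Sigma\lambda-b)_1=\Lambda\bigl((s+\tau)^{2H}-s^{2H}\bigr)-2H\tau+(\lambda_2-\lambda_1)\tau^{2H}-2(1-H)(q_2-q_1),
\end{equation}
so $|e_2-e_1|\le C\tau|z'-z|$. By \eqref{norm},
\[
I\le J(z')\le J(z)+\nabla J(z)\cdot(z'-z)+C|z'-z|^2,
\]
where the gradient is taken along $D_k$ and is bounded. Enlarge $C$ if necessary and choose $z'=z-\nabla J(z)/(2C)$. This gives $|\nabla J(z)|^2\le4C(J(z)-I)$. Both claims now follow, using \eqref{grad}.

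(iii) Taylor's formula gives, for $|t|\le\delta N/2$,
\begin{equation}\label{Ta}
n\bigl(g(a_i+t/N)-g(a_i)\bigr)=\Lambda_i|t|^{2H}+N^\gamma\nu_it+O(N^{2H-2}t^2).
\end{equation}
On $\mathcal C_k$ we have $N^\gamma|\nu_i|\le CN^{H-1}\ln N$ by (ii). So the linear term is at most $CN^{-\rho}\ln N\,|t|^{2H}$ in absolute value for $1\le|t|\le N$. This proves the claim for $1\le|t|\le\ve N$, with a small fixed $\ve$.

For the other $t$ it suffices to show
\begin{equation}\label{lin}
g(a_i+t)-g(a_i)\ge|t|/C\qquad\text{for }|t|\ge\ve,\ t\le t_i-a_i,
\end{equation}
because $N^\gamma|t|\ge|t|^{H+\rho}/C$ when $|t|\ge\ve N$. For $t<0$ the Cauchy--Schwarz inequality bounds the left side of \eqref{lin} from below by $2H|t|-2\sqrt J\,|t|^H$. So only bounded $t$ matter.

Take a sequence along which $z$, $\lambda$ and $\tau\to\tau_0\in[0,\infty]$ converge. Then $g(a_i+\cdot)-g(a_i)$ converges locally uniformly. Let $d=\lim(t_i-a_i)$. The limit function is positive on $(-\infty,d]\setminus\{0\}$. For $\tau_0\in(0,\infty)$ this is Lemma \ref{l.fix}. For $\tau_0\in\{0,\infty\}$ the limit is $g_d$, since $\nu_i\to0$ forces $\Lambda_i\to d^{-\gamma}$. Compactness gives \eqref{lin}.
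\end{proof}

We now prove the theorem. Call a quantity {\it negligible} if it is $O(\exp(-nI-\frac13\ln^2N))$.

\medskip\noindent
{\it $\diamond$ \underline{Rescaling}.} Let
\[
X(t)=Y(t)-2HN^\gamma t,\qquad\mathcal Q(t)=X(t)-\inf_{a\le t}X(a),\qquad U_i=2(1-H)q_in .
\]
By self-similarity, $\sqrt2\,v^{-H}Q(v\,\cdot)$ has the law of $\mathcal Q$, and the level $q_iu$ becomes $U_i$. By stationarity we may move the point $T_1-xv$ to $0$. The point $T_2+yv$ then becomes $N\tau$, and $N\tau\to\infty$. Put
\[
F_1=F_0^{x,T_1/v},\qquad F_2=F_0^{y,(T_3-T_2)/v},\qquad\epsilon_1=1,\qquad\epsilon_2=-1 .
\]
Then $E_i=\{F_i(\mathcal Q(Nt_i+\epsilon_i\,\cdot))>U_i\}$. Define
\[
\xi_i=F_i\bigl(X(Nt_i+\epsilon_i\,\cdot)-X(Nt_i)\bigr),\qquad E_i'=\{\mathcal Q(Nt_i)+\xi_i>U_i\},\qquad E'=E_1'\cap E_2' .
\]
On any interval the oscillation of $\mathcal Q$ is at most that of $X$. Suppose that $X$ oscillates by less than $U_i/4$ on the $i$th window, and that $E_i$ or $E_i'$ occurs. Then $\mathcal Q>0$ on the window, so $\mathcal Q-X$ is constant there and both events occur. Since $N^\gamma=o(n)$, the Borell--TIS inequality \cite{AT07} gives
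\[
|\pk{E_1\cap E_2}-\pk{E'}|\le Ce^{-n^2/C},
\]
which is negligible.

\medskip\noindent
{\it $\diamond$ \underline{Splitting by the starts of the busy periods}.} Let $\sigma_i$ be the last minimiser of $X$ on $(-\infty,Nt_i]$. Exactly one of $\sigma_1=\sigma_2$ and $\sigma_2>0$ holds. Let $\mathcal A_k(z)$ be the event that $\sigma_i\in[Na_i,Na_i+1]$ for $i=1,2$, and that $\sigma_1=\sigma_2$ (if $k=1$) or $\sigma_2>0$ (if $k=2$). Fubini's theorem gives the identity
\begin{equation}\label{split}
\pk{E'}=\sum_{k=1}^2N^k\int_{\widetilde D_k}\pk{E'\cap\mathcal A_k(z)}dz .
\end{equation}
Set
\[
Z_i=Y(Nt_i)-Y(Na_i),\qquad\eta_i=\max_{0\le t\le1}\bigl(X(Na_i)-X(Na_i+t)\bigr),\qquad\zeta_i=\xi_i+\eta_i .
\]
The vector $Z$ has covariance $S=n\Sigma$, and
\begin{equation}\label{cell}
E'\cap\mathcal A_k(z)\subset\mathcal A_k(z)\cap\{Z+\zeta>nb\},
\end{equation}
with equality if $Ns,Nr\ge1$. Let $\Omega$ be the sum of the oscillations of $Y$ over the two windows and the intervals $[Na_i,Na_i+1]$. Then $\pk{\Omega>t}\le Ce^{-t^2/C}$.

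\medskip\noindent
{\it $\diamond$ \underline{Points with $J>I+\delta$}.} The points with $\max(s,r)>K+1$ contribute to \eqref{split} at most
\[
\sum_i\pk{Nt_i-\sigma_i>KN}\le2\,\pk{\sup_{t\ge1}Y(t)/t\ge2HK^{1-H}\sqrt n}.
\]
By the Borell--TIS inequality this is negligible for a large fixed $K$. For the other points use $|\zeta_i|\le\Omega+CN^\gamma$ and Chernoff's bound. For fixed $\ve\in(0,1)$,
\[
\pk{Z+\zeta>nb}\le\pk{Z>(1-\ve)nb}+Ce^{-\ve^2n^2/C}\le e^{-(1-\ve)^2nJ}+Ce^{-\ve^2n^2/C}.
\]
Taking $\ve$ small shows that the points with $J>I+\delta$ make a negligible contribution.

\medskip\noindent
{\it $\diamond$ \underline{Points with $J\le I+\delta$ outside $\mathcal C_k$}.} By \eqref{slopes}, Lemma \ref{l.unif}(i) and $N\tau\to\infty$,
\begin{equation}\label{Tt}
n\bigl(g(t_i+\epsilon_it/N)-g(t_i)\bigr)=-\lambda_i|t|^{2H}+\mu_it+\epsilon_iN^\gamma\nu_it+o(1),
\end{equation}
uniformly for bounded $t$ and $J\le I+\delta$. Here $\kappa$ has been replaced by $\kappa^+$. This is allowed because $\kappa<0$ only if $k=2$ and $H<1/2$, and then $N^\gamma\kappa\to0$.

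Under the measure $\widetilde{\mathbb P}$ with density proportional to $e^{\lambda\cdot Z}$, the process $X$ has the law of $Y+ng(\cdot/N)$. In this representation \eqref{Ta}, \eqref{Tt} and \eqref{Fb} give
\begin{equation}\label{zb}
|\zeta_i|\le C(1+\Omega+N^\gamma|\nu_i|).
\end{equation}
The slope $\mu_i$, which may be large, does not appear in this bound. By Lemma \ref{l.unif}(ii),
\[
\pk{Z+\zeta>nb}\le\mathbb E\,e^{\lambda\cdot(Z+\zeta-nb)}=e^{-nJ}\,\widetilde{\mathbb E}\,e^{\lambda\cdot\zeta}\le C\exp\Bigl(-nJ+CN^{H-1}\sqrt{n(J-I)}\Bigr).
\]
Outside $\mathcal C_k$ this is at most $C\exp(-nI-\frac12\ln^2N)$. So these points also make a negligible contribution.

\medskip\noindent
{\it $\diamond$ \underline{Points of $\mathcal C_k$}.} We claim that, uniformly on $\mathcal C_k$,
\begin{equation}\label{local}
\pk{E'\cap\mathcal A_k(z)}\sim p_n(z)\,\Gamma(z)\prod_{i=1}^k\HH\Lambda_i^{1/H}.
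\end{equation}
It suffices to prove this along sequences on which $\lambda$ and $\mu_1,\mu_2\in[0,\infty]$ converge. In limit objects the same letters denote the limits. We apply Lemma \ref{l.app} to \eqref{cell}, with $\lambda_u=\lambda(z)$ and $\beta_u=n\beta(z)$. Condition {\bf C1} follows from Lemma \ref{l.unif}(i) and $n\tau^{2H}\to\infty$.

Write $\|w\|^2=w^\top S^{-1}w$. Given $Z=S\lambda+w$, the process $X$ has the law of
\[
Y+ng(\cdot/N)+R_w,\qquad R_w(t)=\Cov(Y(t),Z)\,S^{-1}(w-Z).
\]
The variable $\|Z\|^2$ is chi-square with two degrees of freedom, and
\begin{equation}\label{R}
|R_w(t)-R_w(t')|\le\|\Cov(Y(t)-Y(t'),Z)\|\,\|w-Z\|\le\sqrt2\,|t-t'|^H(\|w\|+\|Z\|).
\end{equation}
So \eqref{zb} holds with the extra term $C(\|w\|+\|Z\|)$. Since $N^\gamma\nu_i\to0$ on $\mathcal C_k$, this proves {\bf C3}.

To check {\bf C2}, let $\|w\|$ be bounded. The covariance between an increment of $Y$ of bounded length and one of length $d\ge1$ is $O(d^{\max(\gamma,0)})=o(d^H)$, uniformly in their positions. By \eqref{norm} and the first inequality in \eqref{R}, the oscillation of $R_w$ on any interval of bounded length tends to $0$ in probability.

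The distances between the $k+2$ distinct points among $Na_i,Nt_i$ tend to infinity. Covariances of increments of bounded length vanish as their distance grows. So the increment processes of $Y$ around these points converge jointly, locally uniformly in law, to independent copies of $Y$. By \eqref{Ta}, \eqref{Tt} and the continuity of $F$,
\[
X(Na_i)-X(Na_i+\cdot)\Rightarrow Y_{\Lambda_i}\ \ (i\le k),\qquad\xi_1\Rightarrow F^{x,\ell_1}_{\mu_1}(Y_{\lambda_1}),\qquad\xi_2\Rightarrow F^{y,\ell_2}_{\mu_2}(Y_{\lambda_2}).
\]
The convergence is joint and the $k+2$ limits are independent.

By Lemma \ref{l.unif}(iii) and \eqref{R}, for $|t|\ge1$ and $t\le N(t_i-a_i)$,
\[
X(Na_i+t)-X(Na_i)\ge|t|^{H+\rho}/C-|Y(Na_i+t)-Y(Na_i)|-\sqrt2\,|t|^H(\|w\|+\|Z\|).
\]
Since $Y(t)/|t|^{H+\rho}\to0$ a.s.\ as $|t|\to\infty$, the variables $\sigma_i-Na_i$ are tight. By Lemma \ref{l.const}(ii) and the argmax continuous mapping theorem, they converge, jointly with the above, to the maximisers $\chi_i$ of $Y_{\Lambda_i}$. These have no atoms.

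On $\mathcal C_1$ the event $\mathcal A_1(z)$ equals $\{\sigma_2-Na_2\in[0,1]\}$, and $\eta_1=\eta_2$. On $\mathcal C_2$ the event $\mathcal A_2(z)$ equals $\{\sigma_i-Na_i\in[0,1],\ i=1,2\}$. Thus {\bf C2} holds, and the limit in Lemma \ref{l.app} is
\[
\mathcal G^{x,\ell_1}(\lambda_1,\mu_1)\,\mathcal G^{y,\ell_2}(\lambda_2,\mu_2)\prod_{i=1}^k\E{e^{\Lambda_iY_{\Lambda_i}(\chi_i)}\I(\chi_i\in[0,1])}.
\]
Lemma \ref{l.const} now gives \eqref{local}.

\medskip\noindent
{\it $\diamond$ \underline{Conclusion}.} By \eqref{KKT}, $\lambda_1+\lambda_2\le CJ$ everywhere. Also $p_n\le e^{-nJ}$. By Lemma \ref{l.const}(i), the part of $\Pi_k$ coming from $D_k\setminus\mathcal C_k$ is therefore at most
\[
CN^k\exp\bigl(-(n-1)(I+n^{-1}\ln^2N)\bigr)\int_{D_k}(1+J)^{4/H}e^{-J}dz .
\]
The integral is bounded by \eqref{ji}, so this part is negligible. Since $\mathcal C_k\subset D_k$ by Lemma \ref{l.unif}(i), we have shown that $\pk{E_1\cap E_2}=(1+o(1))(\Pi_1+\Pi_2)$ up to a negligible term.

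By Lemma \ref{l.fix}, some $D_k$ contains a minimiser of $J$. Within distance $n^{-1/2}$ of it we have $n(J-I)\le C$ by Lemma \ref{l.unif}(ii), and $p_n\ge e^{-nJ}/(Cn)$ by Lemma \ref{l.app}. Hence $\Pi_1+\Pi_2\ge n^{-2}e^{-nI}/C$. Negligible terms are thus $o(\Pi_1+\Pi_2)$. Dividing by \eqref{marg} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop.short}}
Let $F_u$ be monotone functionals on $C([-K,K])$ that commute with the addition of constants and converge pointwise to a finite functional $F$. Let $q_1\to\bar q\in(0,\infty)$ and $\bar\lambda=\bar q^{\,1-2H}$. Then
\begin{equation}\label{onewindow}
\pk{F_u(\mathcal Q)>U_1}\sim\E{e^{\bar\lambda F(Y_{\bar\lambda})}}\psi(q_1u).
\end{equation}
Results of this type appear in \cite{DeK14,DHLM23}. It is obtained from the preceding proof, with $k=1$, by deleting the index $2$.

Indeed, we then have $J=j_1$, $\lambda=b_1/\Sigma_{11}$, $\nu_1=2H(\lambda s^\gamma-1)$ and $\mu_1=0$. Parts (i) and (ii) of Lemma \ref{l.unif} are immediate from the formula for $j_1$. Part (iii) holds with the limit path $g_{\bar q}$. The only properties of $F_1$ that were used are those assumed of $F_u$, which make $F_u$ $1$-Lipschitz with $F_u(0)$ bounded. Lemma \ref{l.app} applies after adjoining an independent second coordinate with variance $n$ and $\lambda_{u,2}=\beta_{u,2}=\zeta_{u,2}=0$. So the left side of \eqref{onewindow} is asymptotic to
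\[
\HH N\bar\lambda^{1/H}\,\E{e^{\bar\lambda F(Y_{\bar\lambda})}}\int_{\mathcal C_1}\frac{e^{-nj_1(s)}}{\lambda\sqrt{2\pi n\Sigma_{11}}}\,ds .
\]
Laplace's method turns this into the right side.

Write $E_i=\{F_{i,u}(\mathcal Q)>U_i\}$, where $F_{i,u}$ is the quantile functional of the $i$th window. Passing to a subsequence, we may assume that $T_2/v$ converges, so that both functionals converge. Let $i$ be the index of the higher level and $j$ the other one. Then
\[
E_1\cap E_2=\{\min(F_{i,u},\,F_{j,u}+U_i-U_j)(\mathcal Q)>U_i\},
\]
and $U_i-U_j=(1-H)A^2u^{1-2H}|\omega-u|\to\infty$. The minimum has the same pointwise limit as $F_{i,u}$. By \eqref{onewindow}, $\pk{E_1\cap E_2}\sim\pk{E_i}$, which gives both claims. \qed

\subsection{Proof of Theorem \ref{TH2}}
We begin with two lemmas that are also used for Theorem \ref{TH3}.

\begin{lem}\label{l.uni}
For all $\tau,q_1,q_2>0$ the function $J_1$ has exactly one critical point, its minimiser. If $\lambda_1,\lambda_2>0$ at that point, then $J_1''>0$ there.
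\end{lem}

\begin{proof}
According to the support of $\lambda$, the pair $(J_1,J_1')$ agrees at each $s$ with the value and derivative of one of the smooth functions $j_1(s)$, $j_2(s+\tau)$ and $j_{12}(s)=\frac12b^\top\Sigma^{-1}b$. With $\lambda=\Sigma^{-1}b$, differentiating $j_{12}'=-\Lambda\nu_1$ gives
\begin{equation}\label{J2}
j_{12}''=-2H\gamma\Lambda(\lambda_1s^{\gamma-1}+\lambda_2r^{\gamma-1})+e^\top\Sigma^{-1}e,\qquad e=(\nu_1+2H\Lambda s^\gamma,\ \nu_1+2H\Lambda r^\gamma)^\top .
\end{equation}
Suppose that $\lambda\ge0$ and $\nu_1=0$. Since $r>s$ and $e^\top\Sigma^{-1}e\ge e_1^2/\Sigma_{11}$,
\[
j_{12}''\ge2H\Lambda^2s^{2H-2}\bigl(H-\max(\gamma,0)\bigr)>0 .
\]
Let $s_0$ be a critical point of $J_1$. By continuity of $\lambda$, each of the three functions that occurs arbitrarily near $s_0$ has the multiplier $\lambda(s_0)$ at $s_0$. It therefore has a critical point at $s_0$, with positive second derivative. So $J_1'$ changes sign from negative to positive at each of its zeros. Being continuous, it has at most one zero. A minimiser exists by \eqref{ji}.
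\end{proof}

\begin{lem}\label{l.slack}
Let $\{i,j\}=\{1,2\}$. In the setting of Theorem \ref{TH1}, suppose that for large $u$ the set $\mathcal C_2$ is empty and $\beta_j\ge\tau^{2H}/C$ on $\mathcal C_1$. Then $\pk{E_1\cap E_2}\sim\pk{E_i}$.
\end{lem}

\begin{proof}
Only the part of $\Pi_1$ over $\mathcal C_1$ matters. There $\lambda_j=0$ and $J=j_i(d)$ with $d=t_i-a_i$. By Lemma \ref{l.unif}(ii), $\mathcal C_1$ contains an interval of radius $n^{-1/2}\ln N/C$ around the minimiser, which must therefore be $d=q_i$. Hence $\lambda_i\sim q_i^{1-2H}$ and $\Gamma\to\mathcal B_i$ on $\mathcal C_1$.

Since $\Var(Z_j\mid Z_i)\le2n\tau^{2H}$, we have $n\beta_j/\sqrt{\Var(Z_j\mid Z_i)}\to\infty$. Lemma \ref{l.app} gives $p_n\sim e^{-nJ}/(\lambda_i\sqrt{2\pi n\Sigma_{ii}})$. By Laplace's method,
\[
\Pi_1\sim\HH N\mathcal B_i\,\frac{q_i^{(1-2H)(1/H-1)}\,e^{-nq_i^{2-2H}}}{\sqrt{4\pi n}\,q_i^H}\sqrt{\frac{\pi q_i^{2H}}{nH(1-H)}}=\mathcal B_i\psi(q_iu).\qedhere
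\]
\end{proof}

Now let $\tau\to0$. By Lemma \ref{l.unif}(i), $\mathcal C_2$ is empty. On $\mathcal C_1$ we have $\nu_1=O(N^{-H}\ln N)$, so $\Lambda s^\gamma=1+O(\tau+N^{-H}\ln N)$. Since $\tau\ge1/N$, we have $\tau(\tau+N^{-H}\ln N)=o(\tau^{2H})$. Thus \eqref{diff} gives, uniformly on $\mathcal C_1$,
\begin{equation}\label{meso}
(\beta_2-\beta_1)\tau^{-2H}=\lambda_2-\lambda_1-2(1-H)(q_2-1)\tau^{-2H}+o(1).
\end{equation}
If $\vartheta$ is finite, then $q=1$. The identity $\lambda\cdot b=\lambda^\top\Sigma\lambda$ then gives
\[
1-H+Hs=\Lambda s^{2H}+o(1)=s+o(1),
\]
so $s\to1$ and $\Lambda\to1$. If $\vartheta$ is infinite, we need only that $\lambda$ is bounded. In either case \eqref{meso} gives $\beta_2\ge\tau^{2H}/C$ if $\vartheta<-1$, and $\beta_1\ge\tau^{2H}/C$ if $\vartheta>1$. Lemma \ref{l.slack} proves (i) and (ii).

Let $|\vartheta|<1$. If $\beta_2>0$, then $\lambda_2=\beta_1=0$, and the right side of \eqref{meso} is $-1-\vartheta+o(1)<0$. This is a contradiction, and $\beta_1>0$ is excluded in the same way. So $\beta=0$ and $\lambda\to\frac12(1-\vartheta,1+\vartheta)$, uniformly on $\mathcal C_1$.

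The correlation of $\Delta_1$ and $\Delta_2-\Delta_1$ tends to $0$, so $\det\Sigma\sim4\tau^{2H}$. In \eqref{J2} we have $e_1\to2H$ and $e_2-e_1=O(\tau)=o(\tau^H)$. Therefore $J_1''\to-2H\gamma+2H^2=2H(1-H)$ on $\mathcal C_1$. This set is an interval by Lemma \ref{l.uni}. Lemma \ref{l.app} gives
\begin{equation}\label{pn}
p_n(z)\sim\frac{e^{-nJ(z)}}{2\pi n\lambda_1\lambda_2\sqrt{\det\Sigma}} .
\end{equation}
Laplace's method now yields
\begin{equation}\label{Pi1}
\frac{\Pi_1}{\mathcal B_1\psi(u)}\sim\frac{K_1(z_0)}{\sqrt n}\,e^{-n(J(z_0)-1)} .
\end{equation}
Inserting the limits just found, and $\sqrt n\,\tau^H\sim(T_2/v)^H$, gives the formula in (iii).

At $z_0$ we have $\nu_1=0$ and $b_1=(\Sigma\lambda)_1$, which give $s-1=O(\tau+\tau^{2H})$. Hence
\[
J(z_0)=j_1(s)+\tfrac12\lambda_2^2\det\Sigma/\Sigma_{11}=1+\bigl(\tfrac14(1+\vartheta)^2+o(1)\bigr)\tau^{2H}.
\]
This completes the proof. \qed

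\subsection{Proof of Theorem \ref{TH3}}
Note that $g_d(t)=2(1-H)\,d\,\phi(t/d-1)$ for $t\ge0$.

\smallskip\noindent
\underline{Cases (i) and (ii).} In case (i), consider the limiting parameters. At $z=(1,1+\tau_0)$ the vector $\lambda=(1,0)$ satisfies \eqref{KKT}, with $\beta_2=2(1-H)(\phi(\tau_0)-q)>0$. By \eqref{ji}, $I=1$. Wherever $\lambda_2>0$, uniqueness of the maximiser gives $J>j_1(s)\ge1$. So every minimiser has $\lambda_2=0$ and $s=1$.

Limit points of $\mathcal C_k$ are minimisers for the limiting parameters. By Lemma \ref{l.unif}(i), $\mathcal C_2$ is eventually empty, while $\mathcal C_1$ shrinks to $(1,1+\tau_0)$. Lemma \ref{l.slack} gives (i).

In case (ii) we have $\tau_0<q$. The same argument applies with $z=(q-\tau_0,q)$, $\lambda=(0,q^{1-2H})$ and $\beta_1=2(1-H)(q\phi(-\tau_0/q)-1)>0$.

\smallskip\noindent
\underline{Case (iii).} Consider the critical point of $J_1$ for the limiting parameters. If $\lambda_2=0$ there, then $s=1$, and $\beta_2\ge0$ means $q\le\phi(\tau_0)$. If $\lambda_1=0$, then $r=q$, and $\beta_1\ge0$ means $q\phi(-\tau_0/q)\ge1$. Both are excluded. By Lemma \ref{l.uni} the minimum on $D_1$ is unique and nondegenerate. Near it $J_1$ is smooth in $(s,\tau,q_2)$ and \eqref{pn} holds uniformly. So Laplace's method gives \eqref{Pi1}.

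By Lemma \ref{l.fix} and \eqref{ji}, the global minimisers in $D_2$ for the limiting parameters form a compact set on which $\lambda_1,\lambda_2>0$. Regularity makes this set finite, and the implicit function theorem provides $z_1,\dots,z_m$. The part of $\Pi_2$ outside small neighbourhoods of these points is negligible. By \eqref{pn} and Laplace's method, the neighbourhood of $z_j$ contributes
\begin{equation}\label{Pi2}
(1+o(1))\,\frac{\HH^2N^2(\lambda_1\lambda_2)^{1/H-1}\,\Gamma(z_j)}{n^2\sqrt{\det\nabla^2J\,\det\Sigma}}\,e^{-nJ(z_j)} .
\end{equation}
In both applications $\Gamma$ can be frozen at the minimiser, because $\mathcal G^{x,\ell}$ is continuous up to $\mu=\infty$. Dividing by $\mathcal B_1\psi(u)$ gives (iii).

\smallskip\noindent
\underline{Almost every pair is regular.} On the open set of $(z,\tau,q_1,q_2)$ with $z\in D_2$ and $\lambda_1,\lambda_2>0$, the function $J$ is smooth and $\lambda=\Sigma^{-1}b$. By \eqref{M} and \eqref{grad}, at a zero of $\nabla J$ the derivative of $\nabla J$ with respect to $(q_1,q_2)$ is
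\[
-4H(1-H)\,\mathrm{diag}(\lambda)\,M\,\Sigma^{-1}.
\]
We check that $\det M>0$. If $\gamma\ge0$, subadditivity gives $0\le M_{12}<M_{22}$ and $0\le M_{21}<M_{11}$. If $\gamma<0$, the off-diagonal entries are negative. Then $M\lambda=(1,1)^\top$ gives $M_{11}\lambda_1>|M_{12}|\lambda_2$ and $M_{22}\lambda_2>|M_{21}|\lambda_1$.

The zeros of $\nabla J$ therefore form a smooth three-dimensional manifold. Those with singular Hessian are the critical points of its projection to $(\tau,q_1,q_2)$. By Sard's theorem their image is a null set. This image is a cone, since $J$ is homogeneous of degree $2-2H$ in $(z,\tau,q_1,q_2)$. So its section $q_1=1$ is also null. \qed

\subsection{Proof of Theorem \ref{TH4}}
Now $\tau\to\infty$, so $\mathcal C_1$ is empty by Lemma \ref{l.unif}(i). Locally uniformly in $z$,
\[
\Sigma_{12}=2H\gamma\int_0^s\!\!\int_0^r(\tau+s'-r')^{2H-2}dr'ds'=(1+o(1))\,2H\gamma\,sr\,\tau^{2H-2}.
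\]
In the same way $\kappa=-\partial_\tau\Sigma_{12}=(1+o(1))\,4H(1-H)\gamma\,sr\,\tau^{2H-3}$, and all derivatives of $\Sigma_{12}$ in $z$ tend to $0$. Hence $J-j_1(s)-j_2(r)$ tends to $0$ locally uniformly, together with its derivatives. More precisely,
\begin{equation}\label{far}
J(z)=j_1(s)+j_2(r)-\frac{b_1b_2}{\Sigma_{11}\Sigma_{22}}\,\Sigma_{12}+O(\Sigma_{12}^2).
\end{equation}
So $\mathcal C_2$ shrinks to $(1,q)$. On it we have
\[
\lambda\to(1,q^{1-2H}),\qquad\det\Sigma\to4q^{2H},\qquad\nabla^2J\to2H(1-H)\,\mathrm{diag}(1,q^{-2H}),\qquad\Gamma(z)\sim\Gamma(1,q).
\]
Laplace's method gives \eqref{Pi2} at the unique minimiser. This reads $\Pi_2\sim\Gamma(1,q)\psi(u)\psi(\omega)e^{\Theta(u)}$, and the first claim follows from \eqref{marg}.

To estimate $I$, evaluate \eqref{far} at $(1,q_2)$ for an upper bound. For a lower bound, evaluate it at the minimiser and use $j_1+j_2\ge1+q_2^{2-2H}$. The two bounds give
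\[
1+q_2^{2-2H}-I=(1+o(1))\,2H\gamma\,q^{2-2H}\tau^{2H-2}.
\]
By \eqref{scales} and \eqref{tau}, this is the stated expansion of $\Theta(u)$.

If $T_2/u^2$ stays away from $0$, then $n\tau^{2H-2}$ is bounded. So $N^\gamma\kappa=O(n\tau^{2H-2}/(N\tau))\to0$ and $\Gamma(1,q)\to\mathcal B_1\mathcal B_2$. In every case $\Gamma(1,q)$ lies between two positive constants, by Lemma \ref{l.const}(i). The stated limits follow, and the final equivalence follows by passing to subsequences. \qed

\section{Appendix}

The lemma below compares a perturbed Gaussian orthant probability with the unperturbed one. It allows the correlation to tend to $1$ and one multiplier to tend to $0$ at any rate. This is what carries Theorem \ref{TH1} across the boundaries between regimes.

Let $Z_u$ be a centred Gaussian vector in $\R^2$ with nonsingular covariance $S_u$, and write $\|w\|^2=w^\top S_u^{-1}w$. Let $\lambda_u,\beta_u\in[0,\infty)^2$ satisfy $\lambda_u\cdot\beta_u=0$, and put
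\[
d_u=S_u\lambda_u-\beta_u,\qquad m_u=\frac{\exp(-\frac12\lambda_u^\top S_u\lambda_u)}{2\pi\sqrt{\det S_u}} .
\]
Let $\mathcal A_u$ be an event and $\zeta_u$ a random vector in $\R^2$. Denote by $\mathbb P_w$ a version of the conditional law given $Z_u=S_u\lambda_u+w$. We assume the following.
\begin{itemize}
\item[{\bf C1}:] $S_u^{-1}\to0$ and $\lambda_u\to\lambda\neq0$.
\item[{\bf C2}:] There is a random pair $(\iota,\zeta)$ such that, whenever $\|w_u\|$ is bounded, $(\I(\mathcal A_u),\zeta_u)$ converges in law under $\mathbb P_{w_u}$ to $(\iota,\zeta)$.
\item[{\bf C3}:] For each $K>0$ there is $C_K$ with $\mathbb E_w\,e^{K|\zeta_u|}\le C_Ke^{C_K\|w\|}$ for all $w$ and all large $u$.
\end{itemize}

\begin{lem}\label{l.app}
Under {\bf C1}--{\bf C3},
\[
\frac{\pk{\mathcal A_u,\ Z_u+\zeta_u>d_u}}{\pk{Z_u>d_u}}\to\E{\iota\,e^{\lambda\cdot\zeta}} .
\]
Under {\bf C1} alone, $\pk{Z_u>d_u}\ge m_u/C$, and the following hold.
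\begin{enumerate}[(i)]
\item If $\lambda_1,\lambda_2>0$, then $\pk{Z_u>d_u}\sim m_u/(\lambda_1\lambda_2)$.
\item If $\{i,j\}=\{1,2\}$ and $\beta_{u,j}/\sqrt{\Var(Z_{u,j}\mid Z_{u,i})}\to\infty$, then
\[
\pk{Z_u>d_u}\sim\frac{\exp(-\frac12\lambda_u^\top S_u\lambda_u)}{\lambda_i\sqrt{2\pi(S_u)_{ii}}} .
\]
\end{enumerate}
\end{lem}

\begin{proof}
By symmetry assume $\lambda_1>0$, so that $\beta_{u,1}=0$. Let $\varsigma_u^2=\Var(Z_{u,2}\mid Z_{u,1})=1/(S_u^{-1})_{22}$, which tends to infinity. Put
\[
h_u=\frac1{\lambda_{u,2}+1/\varsigma_u},\qquad\theta_u=h_u\lambda_{u,2}\in[0,1].
\]
Then $1/h_u\to\lambda_2$. Passing to a subsequence, assume that $\theta_u\to\theta$ and $\beta_{u,2}/h_u\to\bar\beta\in[0,\infty]$. Condition on $Z_u$ and substitute $w=(\alpha_1,h_u\alpha_2)$. This gives
\begin{equation}\label{cond}
\frac{\pk{\mathcal A_u,\ Z_u+\zeta_u>d_u}}{m_uh_u}=\int_{\R^2}e^{-\lambda_{u,1}\alpha_1-\theta_u\alpha_2-\|w\|^2/2}\,\mathbb P_w\{\mathcal A_u,\ w+\beta_u+\zeta_u>0\}\,d\alpha .
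\end{equation}
By the triangle inequality and {\bf C1}, $\|w\|$ differs from $(1-\theta_u)|\alpha_2|$ by at most $o(1)|\alpha_1|$.

Write $\alpha^-=\max(-\alpha,0)$. Note that $\theta_u=0$ unless $\beta_{u,2}=0$. So Markov's inequality and {\bf C3} bound the probability on the right of \eqref{cond} by
\[
C\exp\bigl(C\|w\|-2\lambda_{u,1}\alpha_1^--2\theta_u\alpha_2^-\bigr).
\]
Since $(C+1)\|w\|-\|w\|^2/2$ is bounded above, the integrand is at most $C\exp(-\lambda_1|\alpha_1|/2-|\alpha_2|)$.

For fixed $\alpha$ the norm $\|w\|$ is bounded. By {\bf C2}, for almost every $\alpha$ the integrand tends to
\[
e^{-\lambda_1\alpha_1-\theta\alpha_2-(1-\theta)^2\alpha_2^2/2}\,\pk{\iota=1,\ \alpha_1+\zeta_1>0,\ \alpha_2+\bar\beta+\lambda_2\zeta_2>0}.
\]
If $\lambda_2>0$, then $\theta=1$ and $\bar\beta=0$. If $\lambda_2=0$, the last condition does not involve $\zeta_2$. In both cases dominated convergence and Fubini's theorem show that \eqref{cond} tends to
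\[
c_0\,\E{\iota\,e^{\lambda\cdot\zeta}},\qquad c_0=\frac1{\lambda_1}\int_{-\bar\beta}^\infty e^{-\theta\alpha-(1-\theta)^2\alpha^2/2}\,d\alpha\in(0,\infty).
\]
The same computation with $\zeta_u=0$ and $\mathcal A_u$ the sure event gives $\pk{Z_u>d_u}\sim c_0m_uh_u$. The limit of the ratio does not depend on the subsequence, which proves the first claim. The lower bound follows from $h_u\ge1/C$. In case (i), $c_0h_u\to1/(\lambda_1\lambda_2)$. In case (ii), $\theta=0$, $\bar\beta=\infty$, $h_u=\varsigma_u$ and $\det S_u=(S_u)_{11}\varsigma_u^2$, which gives the stated formula.
\end{proof}

\end{document}
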